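# Q-Learning with a Hidden Tracking Frontier Maximizes the Nash Product of Visiting Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frontier reward for a linear temporal logic (LTL) task pays each accepting set of a generalized Büchi automaton once per round. Cai et al. embed the frontier in the state, since a successful deterministic memoryless policy may not exist otherwise. This paper asks what ε-greedy Q-learning does when it receives the same reward but cannot see the frontier. In a communicating Markov decision process (MDP), it turns out to maximize the product of the visiting frequencies of the accepting sets, up to an error that vanishes with discounting and exploration. It does so even when this drives its reward rate toward zero. The result is proved for the unmodified update, with two step sizes, when each accepting set is one state–action pair, and for an update with averaged rewards when the sets are arbitrary. The associated convex program also determines whether randomizing over the learned greedy actions fulfils the task. On the example that motivated the embedding, every such randomization fails.

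## I. INTRODUCTION

Reinforcement learning for LTL tasks often starts from a limit-deterministic generalized Büchi automaton (LDGBA) with $f$ accepting sets. Hasanbeig et al. [2] reward a visit to an accepting set only if the set belongs to a *frontier* of sets still outstanding. Their Q-table does not record the frontier. Oura et al. [3] and Cai et al. [1] observed that such a table may be unable to represent any successful deterministic policy. Cai et al. therefore embed the frontier in the state, which enlarges the table by a factor of up to $2^f$, and they use the two-discount reward of [4]. They also suggest that a tabular method might get by with a uniform choice among equally good actions.

These observations concern which policies exist. They do not say what a learner without the frontier actually learns, or whether the ties needed by the uniform choice ever arise.

**Related works:** A hidden frontier makes the reward non-Markovian. Convergence of Q-learning in such environments was studied in [5], and a general theorem is due to Kara and Yüksel [6]. It assumes that empirical rewards and transitions converge, as they do under a fixed ergodic exploration policy. For a greedy learner these statistics depend on the table, and their behavior is the question at issue. Perkins and Pendrith [7] obtain fixed points for continuous action selection, without convergence. Gopalan and Thoppe [8] describe ε-greedy learning with linear approximation by a differential inclusion, and show that it can chatter or settle on poor policies. To our knowledge, no earlier result identifies the long-run behavior of greedy learning under a hidden frontier.

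The objective found here is that of the Eisenberg–Gale program [9]. Proportional-fair schedulers [10] and Welfare Q-learning [11] are designed to optimize objectives of this kind, whereas here it arises from a reward designed for another purpose. The closest precedent for that effect is the matching law: a learner may equalize reward per response instead of maximizing reward [12].

**Contributions:** All sets are paid equally often, so a set visited with frequency $n_i$ appears to pay in proportion to $1/n_i$ per visit. This is the gradient of $\sum_i\log n_i$. We turn this observation into almost-sure results that assume neither convergence of the table nor ergodicity of the closed loop.

1. If each accepting set is one state–action pair, the frequencies of ordinary Q-learning with two step sizes approach the maximizer of $\prod_i n_i$. The error bound is explicit and independent of the number of states (Theorem 1).
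2. For arbitrary sets, Q-learning with one reward average per set attains nearly the optimal product (Theorem 2). Some knowledge of the individual sets is then necessary (Section VI).
3. The optimal solutions of an associated linear program determine the recurrent behavior of the learned policy. If each accepting set lies at one state, this decides exactly when uniform randomization succeeds (Theorem 3).

## II. PRELIMINARIES

### A. Product MDP and Tracking Frontier

Consider the product of a finite labeled MDP and an LDGBA, without the frontier. It has states $X$, action sets $U(x)$, state–action pairs $Z$, and transition probabilities $P(z,x')$. Write $P_zV=\sum_{x'}P(z,x')V(x')$.

The accepting sets are nonempty sets $F_1,\dots,F_f\subseteq Z$ with $f\ge2$. A set of accepting states is identified with the set of all pairs at those states. A run is accepted if it visits every $F_i$ infinitely often.

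**Assumption 1.** The product is communicating: every state can be reached from every other, under some policy, in expected time at most $D$. Put $\Delta=D+1$.

This is the situation inside an accepting maximal end component, where a policy must alternate between the sets.

Let $z_t=(x_t,u_t)$ be the pair played at time $t\ge1$. The frontier starts as $T_1=\{1,\dots,f\}$. Set $i$ is *paid* at time $t$ if $i\in T_t$ and $z_t\in F_i$. Let $J_t^i$ indicate this event, and put $J_t=\max_iJ_t^i$. Paid indices are removed from the frontier. When it becomes empty, a *round* ends and it is refilled. These are the rounds of the update formula in [1], with the visit that opens a round counted as paid.

Let $N_i(t)$ and $K_i(t)$ count the visits and the payments to $F_i$ up to time $t$. On every run,
$$|K_i(t)-K_j(t)|\le1. \tag{1}$$

Fix $0<b\le a<1$ and put $\gamma=1-b$. A step with $J_t=1$ has reward $a$ and discount $1-a$. Any other step has reward $0$ and discount $\gamma$. In the notation of [1], $a=1-r_F$ and $b=1-\gamma_F$. The case $a=b$ is ordinary discounting.

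### B. Visiting Frequencies and the Nash Vector

Let $\mathcal O$ be the polytope of probability vectors $\nu$ on $Z$ such that
$$\nu(x):=\sum_u\nu(x,u)=\sum_z\nu(z)P(z,x)\quad\text{for all }x.$$
Write $\nu_i=\nu(F_i)$ and $G(n)=(\prod_in_i)^{1/f}$.

**Definition 1.** The *Nash vector* $n^*$ maximizes $G$ over $\{(\nu_1,\dots,\nu_f):\nu\in\mathcal O\}$. Let $\nu^*\in\mathcal O$ realize it. The *Nash price* of a pair is
$$p^*(z)=\frac1f\sum_{i:\,z\in F_i}\frac1{n_i^*}.$$

The vector $n^*$ is positive by Assumption 1, and unique by strict concavity of $\log G$. Its first-order condition is
$$\langle\nu,p^*\rangle=\frac1f\sum_i\frac{\nu_i}{n_i^*}\le1\qquad(\nu\in\mathcal O), \tag{2}$$
with equality at $\nu^*$. In particular, every set receives at least $1/f$ of the largest frequency it could receive alone.

## III. PROBLEM STATEMENTS

A learner keeps a table $Q_t\in[0,1]^Z$, with $V_t(x)=\max_uQ_t(x,u)$ and an arbitrary initial value. With probability $\varepsilon\in(0,1)$ it explores by choosing an action uniformly. Otherwise it chooses a greedy action, breaking ties arbitrarily. It then updates the entry just used:
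$$Q_{t+1}(z_t)=(1-\eta_t)Q_t(z_t)+\eta_t\Big[a\hat J_t+\big(\gamma-(a-b)\hat J_t\big)V_t(x_{t+1})\Big]. \tag{3}$$
For $\hat J_t\in[0,1]$ the table stays in $[0,1]^Z$. Fix $\alpha_t=t^{-\omega}$ and $\beta_t=t^{-\omega'}$ with $\frac12<\omega<\omega'<1$.

**Definition 2.** The *plain learner* uses $\hat J_t=J_t$. Its step size $\eta_t$ is $\beta_t$ at accepting pairs and $\alpha_t$ elsewhere.

The *averaging learner* uses $\eta_t=\alpha_t$ and
$$\hat J_t=\frac1d\sum_{i:\,z_t\in F_i}\frac{K_i(t)}{N_i(t)},$$
where $d$ is the largest number of accepting sets sharing a pair.

The plain learner performs the update of [1] with the frontier deleted from the index of the table. For disjoint sets, the averaging learner replaces the reward and the discount by their sample means over the current set. All statements about the plain learner use the following assumption.

**Assumption 2.** $F_i=\{z^i\}$ for distinct pairs $z^1,\dots,z^f$, such as one service action at each of $f$ stations.

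**Problem 1.** Determine the long-run frequencies $N_i(t)/t$ of these learners. Decide whether a policy that randomizes over the best actions of a learned table is accepted.

**Example 1** (from [1]). A hub $s_0$ has one action leading to each of two rooms $s_1,s_2$. In each room the agent can wait or return to the hub. The set $F_i$ consists of both pairs at $s_i$. No deterministic memoryless policy visits both rooms infinitely often, but the uniform policy does.

Throughout, $\delta=a+\varepsilon$ is the small parameter.

## IV. FLUID ANALYSIS

Section IV-A interprets Bellman residuals as prices. Section IV-B passes to continuous time by the standard two-time-scale method [13]. Section IV-C shows that the prices of the plain learner move slowly and that all sets earn the same income.

### A. Residuals as Prices

For a nonzero table $Q\in[0,1]^Z$, put $V(x)=\max_uQ(x,u)$ and $m=\max_zQ(z)$. For $z=(x,u)$, define its *residual*, *price* and *gap* by
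$$q(z)=Q(z)-\gamma P_zV,\qquad p(z)=\frac{q(z)}{bm},\qquad g(z)=\frac{V(x)-Q(z)}{bm}.$$
Also put $c(z)=a-(a-b)P_zV\ge b$. Then (3) becomes
$$Q_{t+1}(z_t)-Q_t(z_t)=\eta_t\big[\hat J_tc_t(z_t)-q_t(z_t)+\phi_t\big], \tag{4}$$
where $\phi_t$ is a bounded martingale difference.

**Lemma 1.** *Suppose that $q\ge0$.*

1. *$(1-b\Delta)m\le\gamma P_zV\le Q(z)\le m$ for all $z$. Hence $p$ and $g$ take values in $[0,\Delta]$.*
2. *$1-b\Delta\le\langle\nu,p\rangle+\langle\nu,g\rangle\le1$ for all $\nu\in\mathcal O$.*
3. *If $\nu\in\mathcal O$ gives mass at most $\varepsilon$ to non-greedy pairs, then $\langle\nu,p\rangle\ge1-(b+\varepsilon)\Delta$.*
4. *With $c_0=a-(a-b)m\ge bm$, we have $c_0\le c(z)\le c_0+(a-b)\Delta bm$.*

*Proof:* Since $V(x)\ge\gamma P_{(x,u)}V$ for all $u$, the process $\gamma^tV(x_t)$ is a supermartingale under every policy. Steer to a state where $V=m$, in a time $\tau$ of mean at most $D$. This gives $V(x)\ge m\,\mathbb E\gamma^\tau\ge(1-bD)m$, and item 1 follows.

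The $\nu$-average of $p+g=(V(x)-\gamma P_zV)/(bm)$ equals $\sum_x\nu(x)V(x)/m$, which gives item 2. Item 3 follows from $\langle\nu,g\rangle\le\varepsilon\Delta$. Item 4 follows from $c(z)-c_0=(a-b)(m-P_zV)$. ∎

### B. Fluid Limits

Let $\eta$ be either $\alpha$ or $\beta$. The *$\eta$-clock* turns a sequence into a step function on the real line, giving its $t$-th term an interval of length $\eta_t$. A *limit* of finitely many bounded sequences is obtained by moving the origin to steps $t_n\to\infty$ and taking a weak-* convergent subsequence in $L^\infty(\mathbb R)$. We use four elementary facts.

**(F1)** Almost surely, all limits of a bounded martingale difference sequence $\phi_t$ vanish, because $\sum\eta_t\phi_t$ converges.

**(F2)** All limits of a sequence with bounded partial sums vanish, by summation by parts. In particular, shifting the index of a bounded sequence does not change its limits.

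**(F3)** Fix $\ell>0$. If every limit of a bounded sequence has mean at most $C$ on $[0,\ell]$, then its running averages have upper limit at most $C$. The same holds for lower bounds. To see this, cut time into blocks of clock length $\ell$. A block starting at $t$ has $o(t)$ steps, and $\eta$ is constant on it up to a factor $1+o(1)$.

**(F4)** Suppose $\dot Y_j=\mu_j(s)(\Phi_j(s,Y)-Y_j)$, where $\mu_j\ge\kappa>0$ and $\Phi$ is $\gamma$-Lipschitz in $Y$ in the maximum norm. At a coordinate where two solutions differ most, their difference shrinks at relative rate at least $\kappa b$. Their distance therefore decays at least like $e^{-\kappa bs}$, and at most one solution is bounded on $\mathbb R$.

**Lemma 2.** *There is $\kappa>0$ such that, almost surely, every limit on either clock has the following properties for almost every $s$.*

1. *The limit $\mu$ of the indicators $\mathbf 1[z_t=z]$ satisfies $\mu(s)\in\mathcal O$ and $\mu(s,z)\ge\kappa$.*
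2. *The sequences $J_t^i$ have a common limit $\lambda$, with $\kappa\le\lambda\le\mu_i$.*
3. *$\mu(s)$ is stationary for a policy that explores with probability $\varepsilon$ and otherwise follows a stationary policy $\pi_s$. If the tables converge locally uniformly to a continuous path $Q(s)$, then $\pi_s$ is greedy for $Q(s)$.*

*Proof:* Apply (F1) to $\mathbf 1[x_{t+1}=x]-P(z_t,x)$ and shift the index by (F2). This gives $\mu(s)\in\mathcal O$.

By (F1), exploring steps contribute $\varepsilon\mu(s,x)/|U(x)|$ to the mass of $(x,u)$. Some state has mass at least $1/|X|$, and the balance equations propagate a positive lower bound from it to all pairs. The remaining steps contribute $(1-\varepsilon)\mu(s,x)\pi_s(u|x)$, which defines $\pi_s$. Under locally uniform convergence, this contribution vanishes on the open set of times at which $(x,u)$ is not greedy.

The limits of the $J_t^i$ agree by (1) and (F2), and clearly $\lambda\le\mu_i$. For the lower bound, there are $L$ and $\kappa'>0$ such that, after any history, the next $L$ steps make two successive tours of all accepting sets with probability at least $\kappa'$. In that event $F_1$ is paid.

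Let $W_t$ indicate a payment to $F_1$ during $[t,t+L)$. After subtracting its conditional mean, $W_t$ splits by residues modulo $L$ into martingale difference sequences. Its limit is thus at least $\kappa'$. Since $W_t\le J_t^1+\dots+J^1_{t+L-1}$, we obtain $\lambda\ge\kappa'/L$. ∎

The rest of this section concerns the plain learner. For $v\in\mathbb R^f$, let $Q^v$ be the unique solution of
$$Q(z^i)=v_i,\qquad Q(z)=\gamma P_zV\quad\text{for all other }z.$$
It exists by contraction and is $1$-Lipschitz in $v$. Write $q_i,p_i,c_i$ for the values at $z^i$ of the functions associated with $Q^v$. All its other residuals are zero. Let $v_t=(Q_t(z^i))_i$.

**Lemma 3.** *Almost surely $Q_t-Q^{v_t}\to0$. Every limit $v(s)$ on the $\beta$-clock is Lipschitz, is attained locally uniformly, and satisfies*
$$\dot v_i=\lambda c_i-\mu_iq_i. \tag{5}$$

*Proof:* On the $\alpha$-clock, increments of the table are at most $\alpha_t$, so its limits are Lipschitz and locally uniform. Since $\beta_t/\alpha_t\to0$, the accepting entries of a limit form a constant vector $v$. By (4) and (F1), the other entries satisfy $\dot Q(z)=\mu(z)(\gamma P_zV-Q(z))$. The constant table $Q^v$ also solves this system, so the limit equals $Q^v$ by (F4). This proves the first claim.

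On the $\beta$-clock the same compactness argument applies to $v_t$, and the tables converge locally uniformly to $Q^{v(s)}$. Passing to the limit in (4) gives (5). ∎

We call such a limit $(v,\mu,\lambda)$ a *fluid path*. It is defined on all of $\mathbb R$, and $v(s)\in[0,1]^f$.

### C. Properties of the Prices

Start a run with the pair $z^i$ at time $0$, and let $\tau\ge1$ be the next time at which an accepting pair is played. For a stationary policy $\pi$ that is greedy for $Q^v$, define
$$\hat M_{ij}=\mathbb E^\pi_{z^i}[\gamma^\tau;\ z_\tau=z^j],\qquad M_{ij}=\Big(1-\frac{k\lambda}{\mu_j}\Big)\hat M_{ij},\qquad k=\frac{a-b}{\gamma}<1.$$
The row sums of $\hat M$ are at most $\gamma$, and $(1-k)\hat M\le M\le\hat M$.

**Lemma 4.** *On a fluid path, for almost every $s$ and every such $\pi$,*
$$\dot q_i=\lambda a\big(1-(\hat M\mathbf 1)_i\big)+\sum_jM_{ij}\mu_jq_j-\mu_iq_i. \tag{6}$$
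*Moreover, $\kappa ab\le q_i\le m\le1$ at all times.*

*Proof:* Iterating the equations for $Q^v$ under $\pi$ gives $\gamma P_{z^i}V=(\hat Mv)_i$. Hence
$$q=(I-\hat M)v,\qquad c=a\mathbf 1-k\hat Mv.$$
At almost every time, $Q^{v(s)}$ and its row maxima $V$ are differentiable. For a greedy pair, the nonnegative function $V(x)-Q(x,u)$ is then at a minimum, so $\dot V(x)=\dot Q(x,u)$. The derivatives thus obey the same linear equations, and $\dot q=(I-\hat M)\dot v$. Substituting (5) and using $(I-\hat M)c=a(I-\hat M)\mathbf 1-k\hat Mq$ gives (6).

This calculation applies to any solution of (5) with the same functions $\mu,\lambda$. Let $\tilde v$ be the solution with $\tilde v(s_0)=0$, and let $R$ be the sum of the negative parts of its residuals. Then $R(s_0)=0$, and (6) gives $\dot R\le fR$. Hence $R=0$ for $s\ge s_0$.

Equation (5) has the form required in (F4), with
$$\Phi_i=a\lambda/\mu_i+\big(\gamma-(a-b)\lambda/\mu_i\big)P_{z^i}V.$$
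Thus $\|v(s)-\tilde v(s)\|_\infty\le e^{-\kappa b(s-s_0)}$. Letting $s_0\to-\infty$ shows that $q\ge0$ on the fluid path. Now (6) gives $\dot q_i\ge\kappa ab-q_i$ on all of $\mathbb R$, and so $q_i\ge\kappa ab$. ∎

Lemma 1 therefore applies along fluid paths. Call $y_i=\mu_ip_i>0$ the *income* of set $i$. Then
$$1-\delta\Delta\le\sum_iy_i\le1,\qquad \sum_in_i^*p_i\le1. \tag{7}$$

Put $\zeta=f\Delta\delta$, and assume $\zeta\le1$. An overline denotes the mean over $[0,\ell]$. Terms $o(1)$ tend to zero as $\ell\to\infty$, uniformly over fluid paths, with the learning parameters fixed.

We have $m=\max_iv_i$, and (5) gives $\dot v_i\ge-bmy_i\ge-bm$. Hence $|\dot m/m|\le\dot m/m+2b$. Since $\log m$ is bounded,
$$\overline{|\dot m/m|}\le2b+o(1). \tag{8}$$

The next lemma is the main step. Its potential $\sum_i\log q_i$ is the price term in the dual Eisenberg–Gale program.

**Lemma 5.** *On every fluid path, $\overline{|\dot p_i|}\le6\sqrt\zeta+o(1)$.*

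*Proof:* Use $\pi=\pi_s$ from Lemma 2 in the definition of $M$.

**Step 1: the flow $\mu_iM_{ij}$ nearly contains a circulation.** Let $\Pr$ and $\mathbb E$ refer to the exploring version of $\pi_s$. Its chain on $Z$ is irreducible with stationary law $\mu$. Hence
$$B_{ij}=\mu_i\Pr\nolimits_{z^i}[z_\tau=z^j]$$
has $i$-th row and column sums both equal to $\mu_i$. Kac's return-time formula gives $\sum_i\mu_i\mathbb E_{z^i}\tau=1$. Put
$$A_{ij}=(1-k)\mu_i\,\mathbb E_{z^i}[\gamma^\tau;\ z_\tau=z^j,\ \text{no exploration at times }1,\dots,\tau].$$
Then $A_{ij}\le\min(B_{ij},\mu_iM_{ij})$. Discounting removes mass at most $b\,\mathbb E\tau$, and exploration occurs with probability at most $\varepsilon\,\mathbb E\tau$. Therefore
$$\sum_{i,j}(B_{ij}-A_{ij})\le k+(1-k)(b+\varepsilon)\le\delta.$$

Decompose $B$ into weighted simple cycles, each of length at most $f$. Multiply the weight of each cycle by the minimum of $A_{ij}/B_{ij}$ over its edges. The resulting circulation is at most $A$, and the mass lost is at most $f\sum_{i,j}(B_{ij}-A_{ij})\le f\delta$.

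Along any cycle, the numbers $\sqrt{y_j/y_i}$ have product $1$ and hence mean at least $1$. It follows that
$$\sum_{i,j}\mu_iM_{ij}\sqrt{y_j/y_i}\ \ge\ \sum_i\mu_i-f\delta. \tag{9}$$

**Step 2: dissipation.** Let $\theta_i\ge0$ be the first term of (6) divided by $bm$. For $\Psi=\sum_i\log q_i$, equation (6) gives
$$\dot\Psi=\sum_i\frac{\theta_i}{p_i}+\sum_{i,j}\mu_iM_{ij}\frac{y_j}{y_i}-\sum_i\mu_i.$$
Put $y_0=0$, $M_{i0}=1-\sum_{j\ge1}M_{ij}$, and
$$H_i=\frac1{p_i}\sum_{j=0}^fM_{ij}\big(\sqrt{y_j}-\sqrt{y_i}\big)^2.$$
Expanding the squares, with $1/p_i=\mu_i/y_i$, and applying (9) yields
$$\sum_i\big(\theta_i/p_i+H_i\big)\le\dot\Psi+2f\delta.$$
By Lemma 4, $\Psi$ is uniformly bounded. Hence $\overline{H_i}\le2f\delta+o(1)$ and, since $p_i\le\Delta$, also $\overline{\theta_i}\le2\zeta+o(1)$.

**Step 3: speed of the prices.** By (6),
$$\dot p_i=\theta_i+\sum_{j=0}^fM_{ij}(y_j-y_i)-p_i\frac{\dot m}m.$$
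All $y_j$ are at most $1$, so Cauchy–Schwarz bounds the middle term in absolute value by $2\sqrt{\Delta H_i}$. Together with (8), this gives
$$\overline{|\dot p_i|}\le2\zeta+2\sqrt{2\zeta}+2b\Delta+o(1)\le6\sqrt\zeta+o(1).\qquad∎$$

**Lemma 6.** *For every Lipschitz function $h(s)$ with $|h|\le C$,*
$$\big|\overline{y_ih}-\overline h/f\big|\le\Delta\,\overline{|\dot h|}+4C\zeta/f+o(1). \tag{10}$$

*Proof:* By (5) and item 4 of Lemma 1,
$$\frac{\dot v_i}{bm}=\frac{\lambda c_0}{bm}+e_i-y_i,\qquad 0\le e_i\le a\Delta.$$
The first term on the right depends on the hidden frontier and may be large, but it is the same for all $i$. To cancel it, put
$$w_i=\frac1{bm}\Big(\frac1f\sum_jv_j-v_i\Big),$$
so that $|w_i|\le\Delta$. Differentiating gives $y_i=1/f+\dot w_i+r_i$, where
$$r_i=\frac{\sum_jy_j-1}{f}+\Big(e_i-\frac1f\sum_je_j\Big)+w_i\frac{\dot m}m.$$
By (7) and (8), $\overline{|r_i|}\le4\delta\Delta+o(1)$. Multiply the identity for $y_i$ by $h$, and integrate $\dot w_ih$ by parts. ∎

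## V. LEARNED BEHAVIOR

This section first determines the frequencies of both learners and then examines the policies read off their tables.

### A. The Plain Learner

**Theorem 1.** *Under Assumptions 1 and 2, the plain learner satisfies, almost surely and for every $i$,*
$$\limsup_{t\to\infty}\Big|\frac{N_i(t)}t-n_i^*\Big|\le5\big(f^5\Delta^3\delta\big)^{1/4}.$$

*Proof:* The bound equals $5f\sqrt\Delta\,\zeta^{1/4}$, so we may assume $\zeta\le1$. On a fluid path put $h_i=(1-fn_i^*p_i)^2$, and expand
$$S:=\sum_i\frac{\overline{\mu_ih_i}}{n_i^*}=\sum_i\frac{\overline{\mu_i}}{n_i^*}-2f\sum_i\overline{y_i}+f^2\sum_in_i^*\,\overline{y_ip_i}.$$
The first term is at most $f$ by (2). The second is at most $-2f+2\zeta$ by (7). Lemma 5 and (10) with $h=p_i$ give
$$\overline{y_ip_i}\le\overline{p_i}/f+8\Delta\sqrt\zeta+o(1).$$
By (7) and $\sum_in_i^*\le1$, the third term is therefore at most $f+8f^2\Delta\sqrt\zeta+o(1)$. The leading terms cancel, and
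$$S\le9f^2\Delta\sqrt\zeta+o(1). \tag{11}$$

Cauchy–Schwarz gives $|\overline{\mu_i}-fn_i^*\overline{y_i}|\le\sqrt S$. Taking $h=1$ in (10) gives $|f\overline{y_i}-1|\le4\zeta+o(1)$. Hence
$$|\overline{\mu_i}-n_i^*|\le3f\sqrt\Delta\,\zeta^{1/4}+4\zeta+o(1)\le5f\sqrt\Delta\,\zeta^{1/4}+o(1).$$
Apply (F3) and let $\ell\to\infty$. ∎

Exploration alone guarantees only frequencies that vanish with $\varepsilon$. Theorem 1 shows that the greedy choices themselves give every set its Nash share.

### B. Arbitrary Accepting Sets

**Theorem 2.** *Under Assumption 1, for arbitrary accepting sets, the averaging learner satisfies almost surely*
$$\liminf_{t\to\infty}G\big(N(t)/t\big)\ge(1-\delta\Delta)\,G(n^*).$$

*Proof:* Assume $\delta\Delta<1$. By Lemma 2 and (F3), $N_i(t)/t$ and $K_i(t)/t$ have lower limits at least $\kappa$.

Take any limit on the $\alpha$-clock. After passing to a subsequence, $N(t)/t$ tends to a vector $n$ at the chosen origins, and by (1) all $K_i(t)/t$ tend to one number $\lambda_0>0$. A bounded clock interval contains $o(t)$ steps. On such an interval the signal $\hat J_t$ used at $z$ therefore tends to the constant
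$$\rho(z)=\frac{\lambda_0}d\sum_{i:\,z\in F_i}\frac1{n_i}\in[0,1].$$
The limiting table solves $\dot Q(z)=\mu(z)(\rho(z)c(z)-q(z))$. By (F4) it is the constant fixed point of
$$Q(z)=a\rho(z)+\big(\gamma-(a-b)\rho(z)\big)P_zV.$$
Its residual $q=\rho c$ is nonnegative and nonzero.

Lemmas 1 and 2 give $\langle\mu,q\rangle\ge(1-(b+\varepsilon)\Delta)\langle\nu^*,q\rangle$. Also $c_0\le c\le(1+(a-b)\Delta)c_0$. Consequently
$$\sum_i\frac{\mu_i}{n_i}\ge\frac{1-(b+\varepsilon)\Delta}{1+(a-b)\Delta}\sum_i\frac{n_i^*}{n_i}\ge(1-\delta\Delta)\,f\,\frac{G(n^*)}{G(n)},$$
where the last step uses the arithmetic–geometric mean inequality.

We finish with the gradient argument familiar from proportional-fair scheduling [10]. The increments $G(N(t))-G(N(t-1))$ are eventually bounded, and their limit is
$$\sum_i\partial_iG(n)\,\mu_i=\frac{G(n)}f\sum_i\frac{\mu_i}{n_i}\ge(1-\delta\Delta)G(n^*).$$
Now apply (F3). ∎

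### C. Policies Extracted from the Table

An *end component* is a nonempty set $E\subseteq Z$ that is strongly connected and closed under transitions. The uniform policy on $E$ has a stationary law $\nu_E\in\mathcal O$ with support $E$. Under any policy, the pairs played infinitely often almost surely form an end component [14, Ch. 10].

**Definition 3.** Let $Z^*$ be the union of the supports of all $\nu\in\mathcal O$ with $\langle\nu,p^*\rangle=1$. By convexity, one such measure $\nu^\circ$ has support $Z^*$. The recurrent classes of its policy partition $Z^*$ into end components with disjoint state sets. These are the *critical components*.

Every accepting set meets a critical component, since $Z^*$ contains the support of $\nu^*$. Conversely, the normalized restriction of $\nu^\circ$ to any critical component must attain equality in (2), so that component meets an accepting set.

For a nonzero table put
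$$\operatorname{err}(Q)=\max_{\nu\in\mathcal O}\big|\langle\nu,g\rangle-\big(1-\langle\nu,p^*\rangle\big)\big|,$$
and set $\operatorname{err}(0)=1$.

**Lemma 7.** *Fix the MDP, its accepting sets, and $\xi\in(0,1)$. If $\delta$ is small enough, then almost surely the set of times with $\operatorname{err}(Q_t)>\xi$ has upper density at most $\xi$ for the plain learner, and is finite for the averaging learner.*

*Proof:* The function $\operatorname{err}$ is continuous at nonzero tables. When $q\ge0$, Lemma 1 gives $\operatorname{err}(Q)\le\|p-p^*\|_\infty+b\Delta$.

**Case 1: the plain learner.** The functions $h_i=(1-p_i/p^*(z^i))^2$ from Theorem 1 satisfy
$$h_i\le f^2\Delta^2,\qquad|\dot h_i|\le2f^2\Delta|\dot p_i|,\qquad\overline{y_ih_i}\le\Delta S.$$
Lemma 5, (10) and (11) give $\overline{h_i}\le C\sqrt\zeta+o(1)$, with $C$ depending only on $f$ and $\Delta$. Both $p$ and $p^*$ vanish at non-accepting pairs. Thus the mean of $\operatorname{err}$ on fluid paths is $O(\delta^{1/4})+o(1)$. Apply (F3) to $\min\{1,\operatorname{err}(Q_t)\}$, followed by Markov's inequality.

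**Case 2: the averaging learner.** Every limit point of $Q_t$ is one of the fixed points in the proof of Theorem 2. Its vector $n$ is a feasible frequency vector by Lemma 2 and (F3), and $G(n)\ge(1-\delta\Delta)G(n^*)$. By compactness and uniqueness of $n^*$, these vectors tend uniformly to $n^*$ as $\delta\to0$.

Up to a factor $1+\delta\Delta$, the price $p$ is a scalar multiple of $z\mapsto f^{-1}\sum_{i:z\in F_i}1/n_i$, and this function tends to $p^*$. The scalar tends to $1$, because $\max_\nu\langle\nu,p\rangle\in[1-\delta\Delta,1]$ while $\max_\nu\langle\nu,p^*\rangle=1$. Hence $p\to p^*$ uniformly over the limit points. ∎

For a tolerance $\sigma>0$, let $Z_t^\sigma=\{z:g_t(z)\le\sigma\}$ be the set of nearly greedy pairs of $Q_t$. It contains all exactly greedy pairs.

**Theorem 3.** *There is $\sigma_0>0$, depending only on the MDP and its accepting sets, with the following property. Fix $\sigma\in(0,\sigma_0]$ and $\chi\in(0,1)$, and let $\delta$ be small enough. Almost surely, the statements below hold for all large $t$ for the averaging learner, and for all $t$ outside a set of upper density at most $\chi$ for the plain learner.*

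1. *If no critical component meets all accepting sets, then every policy confined to $Z_t^\sigma$ is accepted with probability $0$, whatever memory or randomization it uses.*
2. *If every critical component meets all accepting sets, then the uniform policy on $Z_t^\sigma$ is accepted with probability $1$ from every state.*

*If each $F_i$ consists of pairs at a single state, then exactly one of these cases occurs. The second occurs if and only if there is only one critical component.*

*Proof:* There are finitely many end components. Choose $\sigma_0$ such that $1-\langle\nu_E,p^*\rangle>2\sigma_0$ whenever $E\not\subseteq Z^*$. Apply Lemma 7 with
$$\xi=\min\Big\{\chi,\ \sigma\min_{z\in Z^*}\nu^\circ(z)\Big\},$$
and consider a time at which $\operatorname{err}(Q_t)\le\xi$.

Since $\langle\nu^\circ,g_t\rangle\le\xi$ and $g_t\ge0$, we have $Z^*\subseteq Z_t^\sigma$. Conversely, any end component $E\subseteq Z_t^\sigma$ satisfies
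$$1-\langle\nu_E,p^*\rangle\le\sigma+\xi\le2\sigma_0.$$
It therefore lies in $Z^*$, and by strong connectivity in one critical component. This proves item 1.

Each recurrent class of the uniform policy is such an end component. That policy uses every pair of $Z^*$, so the class is an entire critical component. This proves item 2.

Finally, suppose that each $F_i$ lies at a single state. If there is one critical component, it meets all the sets. If there are several, each meets some set that the others cannot meet, so none meets them all. ∎

Theorem 3 settles the suggestion of [1] for these learners. The near-ties needed for randomization do arise, because learning adjusts the prices until they hold. However, they sustain recurrent behavior only within a critical component.

## VI. CASE STUDIES

The following cases are exact calculations.

**(1) Two rooms with waiting.** In Example 1, $n^*=(\frac12,\frac12)$. The Nash price is $1$ in the rooms and $0$ at the hub, so the critical components are the two waiting loops.

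By Theorem 3, for small $\delta$, every way of choosing among the greedy actions of a late table of the averaging learner violates the task almost surely. If only the waiting actions are accepting, the same holds for the plain learner outside a set of times of small density.

Every round passes through the hub, whose frequency tends to $0$ with $\delta$ by Theorems 1 and 2. Both learners thus drive their rate of payments toward $0$, although the uniform policy achieves a fixed positive rate without any memory.

**(2) Two rooms without waiting.** Delete the waiting actions. Assumption 2 now holds, $n^*=(\frac14,\frac14)$, and the whole MDP is one critical component. There is still no successful deterministic memoryless policy. Both learners, however, produce a near-tie at the hub, and the uniform policy of Theorem 3 is accepted almost surely.

**(3) Assumption 2 cannot simply be dropped.** Take a cycle of four states with forward pairs $e_1,\dots,e_4$. Add two self-loops $l,l'$ at the third state, and start at the first state. Compare the following tasks.

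| Task | $F_1$ | $F_2$ | $F_3$ |
|---|---|---|---|
| I | $\{e_1,l,l'\}$ | $\{e_2\}$ | $\{e_4\}$ |
| II | $\{e_1,l\}$ | $\{e_2,l'\}$ | $\{e_4\}$ |

In both tasks each lap is one round, the pairs $e_1,e_2,e_4$ are always paid, and the loops are never paid. A learner that sees only states, rewards, discounts and the union of the accepting sets therefore behaves identically on them.

Let $r\le\frac14$ be the frequency of laps. The best product of frequencies is $(1-3r)r^2$ in Task I and $(1-2r)^2r/4$ in Task II. Hence $n_3^*=\frac29$ in Task I and $n_3^*=\frac16$ in Task II. No such learner has asymptotic error below $\frac1{36}$ on both. For general sets, a learner needs some information about the individual sets, as the averaging learner has.

## VII. CONCLUSION

Hiding the tracking frontier changes the objective of Q-learning from completing rounds to maximizing the Nash product of visiting frequencies. The critical components of that objective govern whether randomized greedy actions fulfil the task.

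The results concern one continuing run in a communicating MDP, with constant exploration and polynomial step sizes. They do not cover the episodic schedule of [1], whose step size is the reciprocal visit count. It remains open whether Theorem 1 holds with a single step size, and whether its exponent $1/4$ can be improved.
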